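# Ranking within Fuzzy Description Logics: A Dichotomy for Acyclic Terminologies under Min–Max Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy Description Logics were designed to rank objects by the degree to which they match a query. In this use the terminology and the query are small, while the data are large and may contain as many different truth degrees as assertions. We ask for which terminologies and queries the ranking can be computed efficiently.

We prove a dichotomy for Straccia's fuzzy $\mathcal{ALC}$. For every acyclic terminology, finite data vocabulary and query concept, entailment over data with arbitrary rational degrees is in P or is coNP-complete, and an algorithm determines the case. Hardness, when present, occurs on a fixed finite set of degrees, although for every $m$ there is a problem that is tractable with $m$ degrees and coNP-hard with $m+1$. The dichotomy also holds with arbitrary semialgebraic negations and concept modifiers, and with monotone semialgebraic truth functions in the quantifiers, provided that conjunction and disjunction remain min and max. For these extensions we do not claim that the case can be decided.

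## 1. Introduction

Description Logics (DLs) represent structured knowledge by means of concepts and roles. In multimedia retrieval such knowledge is imprecise: an indexing tool reports that an image is about a car to degree 0.83, and the user expects a ranked list of answers. Straccia (2001) developed a fuzzy version of the DL $\mathcal{ALC}$ for this purpose. An object is ranked by the greatest degree to which it provably belongs to the query concept. He showed that entailment is PSPACE-complete, as in the crisp case, and concluded that degrees add no computational cost.

That conclusion concerns the worst case over all concepts. The designer of a retrieval system has a more specific question. The terminology is fixed, the indexing tools produce assertions of a few known forms, and only the collection grows. Can this particular query be ranked in time polynomial in the collection?

For crisp $\mathcal{ALC}$ the answer is known. Each such problem corresponds to finitely many Constraint Satisfaction Problems (CSPs) over finite domains (Bienvenu, ten Cate, Lutz, & Wolter, 2014; Lutz & Wolter, 2017). By the theorem of Bulatov (2017) and Zhuk (2020), it is therefore in P or coNP-complete. The same reasoning applies if the degrees come from a finite set fixed in advance. It does not apply to Straccia's logic, where the degrees are part of the input. The domain of the CSP then grows with the data, and the algorithms of Bulatov and Zhuk are not polynomial in the domain.

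In this paper we settle the question for that logic.

- **Dichotomy** (Proposition 5). For every acyclic terminology, finite data vocabulary and query concept, entailment is in P or coNP-complete. In the hard case, a fixed finite set of degrees suffices for hardness. This holds for every *min–max semantics*, a class that allows semialgebraic modifiers and negations and the usual t-norms and implications in the quantifiers. Under Straccia's semantics, one may also add possibly cyclic axioms $\langle C\to C'\ge n\rangle$.
- **Effectiveness** (Proposition 6). Under Straccia's semantics, an algorithm determines which case applies.
- **Degrees have a cost** (Proposition 2). For every $m$, some problem is tractable with $m$ distinct degrees and coNP-hard with $m+1$.

Thus, unless P = NP, a problem that is tractable for each fixed set of degrees, even by different algorithms with different exponents, has one polynomial algorithm for all degrees.

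The main construction replaces every individual by polynomially many copies, each of which sees a bounded number of degrees. Copies of the same individual need not agree. Nevertheless, any solution for the copies contains a solution of the original problem, because among the lower bounds imposed on a concept only the greatest matters.

Section 2 recalls what we need about CSPs, and Section 3 defines the retrieval problems. Section 4 develops their basic properties, and Section 5 gives the algorithms and the classification. Section 6 discusses related work and open points.

## 2. A Quick Look at Constraint Satisfaction

### 2.1 Template and Polymorphism

A *template* $\mathbf B$ is a finite set with finitely many relations. The problem $\mathrm{CSP}(\mathbf B)$ asks whether a given conjunction of atoms over these relations is satisfiable in $\mathbf B$. A *polymorphism* of $\mathbf B$ is an operation under which every relation is closed, coordinatewise. A unary polymorphism is an *endomorphism*. A *Siggers operation* is a 4-ary operation satisfying

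$$s(x,y,z,x)=s(y,x,y,z).$$

We do not require $s(x,x,x,x)=x$. The identity therefore survives if a map is applied to the result, or if one map is applied to all four arguments.

**Proposition 1 (Bulatov, 2017; Zhuk, 2020)** *If a template $\mathbf B$ has a Siggers polymorphism, then $\mathrm{CSP}(\mathbf B)$ is in P. Otherwise it is NP-complete.* ⊣

The hardness part is due to Bulatov, Jeavons, and Krokhin (2005). For this formulation see Siggers (2010), Kearnes, Marković, and McKenzie (2014), and Barto, Opršal, and Pinsker (2018).

### 2.2 Network

A *network* $\Pi$ has finitely many variables $v$, a finite domain $A_v$ for each, and constraints $(v,v',\rho)$ with $\rho\subseteq A_v\times A_{v'}$. Its *width* is the largest size of a domain. It is a *Siggers network* if there are Siggers operations $s_v$ on the domains such that, for every constraint $(v,v',\rho)$, the relation $\rho$ is closed under $(s_v,s_{v'})$.

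We say that $\Pi$ *maps to* $\Pi'$ if every variable of $\Pi'$ is a variable of $\Pi$, and there are maps $e_v:A_v\to A'_v$ with the following property. For every constraint $(v,v',\rho')$ of $\Pi'$, some constraint $(v,v',\rho)$ of $\Pi$ has $(e_v,e_{v'})(\rho)\subseteq\rho'$.

We will need to solve networks without knowing the operations $s_v$ or the maps $e_v$. The standard construction of a free algebra makes this possible.

**Lemma 1** *For every $K$ there is a polynomial-time test on networks of width at most $K$ such that*

1. *every solvable network passes;*
2. *if $\Pi$ passes and maps to a Siggers network $\Pi'$ of width at most $K$, then $\Pi'$ is solvable.* ⊣

*Proof:* Reject if a domain is empty. Regard all domains as subsets of $[K]=\{1,\dots,K\}$, and express each domain by a constraint $(v,v,\{(i,i):i\in A_v\})$.

Let $\Omega$ be the finite set of pairs $(s,e)$, where $s$ is a Siggers operation on $[K]$ and $e:[K]\to[K]$. On $[K]^\Omega$, let $\hat s$ be the Siggers operation that acts as $s$ in coordinate $(s,e)$. For $i\in[K]$, let $\hat\imath$ have entry $e(i)$ in coordinate $(s,e)$. For $\rho\subseteq[K]^2$, let $\hat\rho$ be the closure of $\{(\hat\imath,\hat\jmath):(i,j)\in\rho\}$ under $\hat s$. The relations $\hat\rho$ form a template that depends only on $K$ and has the polymorphism $\hat s$.

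The test replaces each $\rho$ by $\hat\rho$ and solves the resulting instance by Proposition 1. A solution $g$ of $\Pi$ gives the solution $v\mapsto\widehat{g(v)}$, which proves (1).

For (2), extend each $e_v$ arbitrarily to $[K]$. Extend each $s_v$ to $[K]$ by first retracting its arguments onto $A'_v$. Let $\pi_v$ be the projection to coordinate $(s_v,e_v)$. For corresponding relations $\rho$ and $\rho'$, the set

$$\{(x,y):(\pi_v x,\pi_{v'}y)\in\rho'\}$$

is closed under $\hat s$ and contains the generators of $\hat\rho$. Hence it contains $\hat\rho$. So if $\hat g$ solves the tested instance, then $v\mapsto\pi_v\hat g(v)$ solves $\Pi'$. □

## 3. Fuzzy Retrieval Problems

### 3.1 Min–Max Semantics

Concepts are built from $\top$, $\bot$ and primitive concepts by means of $\sqcap$, $\sqcup$, $\exists R$, $\forall R$ and finitely many unary operators $M$. The operators include negation and may include modifiers such as $\mathsf{Very}$.

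An interpretation $\mathcal I$ assigns degrees in $[0,1]$ to primitive concepts and roles. It interprets $\top$ and $\bot$ as 1 and 0, and satisfies

$$
\begin{aligned}
(C\sqcap C')^{\mathcal I}(u)&=\min\{C^{\mathcal I}(u),C'^{\mathcal I}(u)\}\\
(C\sqcup C')^{\mathcal I}(u)&=\max\{C^{\mathcal I}(u),C'^{\mathcal I}(u)\}\\
(MC)^{\mathcal I}(u)&=f_M(C^{\mathcal I}(u))\\
(\exists R.C)^{\mathcal I}(u)&=\sup\nolimits_{u'}\big(R^{\mathcal I}(u,u')\otimes C^{\mathcal I}(u')\big)\\
(\forall R.C)^{\mathcal I}(u)&=\inf\nolimits_{u'}\big(R^{\mathcal I}(u,u')\Rightarrow C^{\mathcal I}(u')\big).
\end{aligned}
$$

A *min–max semantics* is a choice of functions $f_M$, $\otimes$ and $\Rightarrow$ on $[0,1]$ such that

1. all of them are *semialgebraic*, *i.e.* definable without parameters in the ordered field of reals;
2. $\otimes$ is non-decreasing in both arguments, and $0\otimes v=0$;
3. $\Rightarrow$ is non-increasing in its first argument and non-decreasing in its second, and $(0\Rightarrow v)=1$.

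Continuity is not required. The Gödel, Łukasiewicz and product t-norms and their residua may all be used in the quantifiers.

The semantics of Straccia (2001) will be called *Zadeh semantics*. Its only operator is $f_\neg(v)=1-v$, and it has $r\otimes v=\min\{r,v\}$ and $(r\Rightarrow v)=\max\{1-r,v\}$.

We may assume that every $f_M$ is monotone. Indeed, $[0,1]$ splits into finitely many semialgebraic intervals on which $f_M$ is monotone. The function that equals $f_M$ on one such interval and 0 elsewhere is the minimum of a non-decreasing and a non-increasing semialgebraic function. So $MC$ can be rewritten as a disjunction of concepts $M'C\sqcap M''C$ with monotone operators.

### 3.2 Schema, Data and Entailment

A *terminology* is a finite set of specialisations $A\prec C$ and definitions $A:\approx C$, with $A$ primitive. They mean $A^{\mathcal I}\le C^{\mathcal I}$ and $A^{\mathcal I}=C^{\mathcal I}$, respectively. As in Straccia (2001), terminologies are *acyclic*: no primitive concept is the left side of two axioms, and none depends on itself.

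Under Zadeh semantics we also admit *graded axioms* $\langle C\to C'\ge n\rangle$ with rational $n$, in the style of Straccia (1998). Such an axiom requires $\neg C\sqcup C'$ to have degree at least $n$ at every element. Graded axioms may be cyclic.

A *schema* $\mathcal S$ consists of

- an acyclic terminology;
- a finite set $\mathcal G$ of graded axioms, which must be empty unless the semantics is Zadeh's;
- finite sets of concepts $\mathcal C^{\ge}$ and $\mathcal C^{\le}$, and a finite set of roles $\mathcal R$;
- a query concept $Q$.

A *data set* $\Sigma$ for $\mathcal S$ is a finite set of assertions of the forms

$$\langle c{:}C\ge m\rangle\ \ (C\in\mathcal C^\ge),\qquad \langle c{:}C\le m\rangle\ \ (C\in\mathcal C^\le),$$

$$\langle (c,c'){:}R\ge r\rangle,\qquad \langle (c,c'){:}R\le r\rangle\qquad (R\in\mathcal R).$$

Degrees are arbitrary rationals in $[0,1]$, written in binary. Distinct individuals denote distinct elements, and models are always required to satisfy the axioms of the schema.

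The problem $\mathrm{Ent}(\mathcal S)$ takes a data set $\Sigma$, an individual $a$ and a rational $n\in(0,1]$. It asks whether every model of $\Sigma$ satisfies $\langle a{:}Q\ge n\rangle$. The semantics and the schema are fixed. Objects are ranked by $glb(\Sigma,a{:}Q)$, the supremum of the entailed degrees.

The complement of $\mathrm{Ent}(\mathcal S)$ is $\mathrm{Sat}^{<}(\mathcal S)$, which asks whether $\Sigma\cup\{\langle a{:}Q<n\rangle\}$ has a model. We also use the variant $\mathrm{Sat}^{\le}(\mathcal S)$, with $\langle a{:}Q\le n\rangle$ and $n\in[0,1)$.

We eliminate the terminology as Straccia does. Replace $A\prec C$ by $A:\approx C\sqcap A^*$, with $A^*$ new, and expand all definitions. Since the schema is fixed, the growth of the concepts is irrelevant.

**Example 1** Take the terminology $\mathsf{Ferrari}\prec\mathsf{Car}\sqcap\mathsf{Fast}$. Suppose that indexing tools supply lower bounds for the role $\mathsf{About}$ and for the concepts $\mathsf{Ferrari}$, $\mathsf{Fast}$, $\mathsf{Car}\sqcup\mathsf{Truck}$ and $\forall\mathsf{About}.\neg\mathsf{Truck}$. With the query $\exists\mathsf{About}.(\mathsf{Car}\sqcap\mathsf{Very}\,\mathsf{Fast})$, this is a schema. □

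**Example 2** Use Zadeh semantics, and let $H$ be a finite nonempty digraph. Put

$$W_H=\bigsqcup_{h}\Big(\mathsf B_h\sqcap\forall R.\neg\bigsqcup_{h':\,(h,h')\notin H}\mathsf B_{h'}\Big),$$

where $h$ and $h'$ range over the vertices. Let $\mathcal C^\ge=\{W_H\}$, $\mathcal C^\le=\emptyset$, $\mathcal R=\{R\}$ and $Q=\bot$. Entailment now means that $\Sigma$ is unsatisfiable.

Let $m_c$ be the greatest degree asserted for $c{:}W_H$, or 0 if there is none. Draw an edge $(c,c')$ whenever $\langle(c,c'){:}R\ge r\rangle\in\Sigma$, $m_c+r>1$ and $m_c+m_{c'}>1$. Barring contradictory role bounds, $\Sigma$ is satisfiable iff this digraph has a homomorphism $h$ to $H$. Given a model, choose a largest disjunct at each individual. Given $h$, assign $\mathsf B_{h(c)}$ the degree $m_c$ at $c$, assign 0 to the other primitive concepts, and give the roles their least permitted degrees.

Every finite CSP is equivalent to a digraph CSP (Feder & Vardi, 1998). So a dichotomy for schemas must include the dichotomy for CSPs. □

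## 4. Some Properties

### 4.1 The Number of Degrees

Straccia (2001) showed that two test degrees suffice to decide subsumption. In contrast, no fixed number of degrees suffices to reveal the complexity of retrieval.

**Proposition 2** *For every $m\ge1$ there is a schema without axioms such that, under Zadeh semantics, entailment is in P for data with at most $m$ distinct degrees and is coNP-hard for data with $m+1$ distinct degrees.* ⊣

*Proof:* Let $H$ be the complete loopless digraph on three vertices. Let $\mathcal C^\ge$ consist of the concepts

$$C_i=\mathsf A_{i+1}\sqcap(\neg\mathsf E_i\sqcup\mathsf Z_i),\qquad C'_i=\neg\mathsf A_i\sqcap(\neg\mathsf E_i\sqcup\neg\mathsf Z_i)\qquad(0\le i\le m)$$

and $W=W_H\sqcup\mathsf E_0\sqcup\dots\sqcup\mathsf E_m$. Put $\mathcal C^\le=\emptyset$, $\mathcal R=\{R\}$ and $Q=\bot$.

At a given individual, let $p_i$ and $q_i$ be the greatest degrees asserted for $C_i$ and $C'_i$, or 0 if there are none. Satisfiability requires compatible role bounds and, at every individual,

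$$p_i+q_{i+1}\le1\qquad(0\le i<m).\tag{1}$$

With at most $m$ distinct degrees, these conditions are also sufficient. If $p_i+q_i>1$ held for all $i$, then (1) would give $0<p_0<\dots<p_m$, which is too many degrees. So each individual has an index $j$ with $p_j+q_j\le1$. There, set $\mathsf E_j=1$, $\mathsf Z_j=p_j$ and $\mathsf A_{i+1}=p_i$ for all $i$, and set all other primitive concepts to 0. Every concept assertion then holds.

For hardness, take a graph and assert $R\ge1$ of every edge. At every vertex assert $W\ge1$, and take

$$p_i=\frac{i+1}{m+1},\qquad q_i=1-\frac{i}{m+1}.$$

This uses $m+1$ degrees and satisfies (1). Since $p_i+q_i>1$, no $\mathsf E_i$ can have degree 1 at a vertex. So $W_H$ has degree 1 at every vertex, which yields a 3-colouring. Conversely, a 3-colouring gives a model with $\mathsf E_i=0$, $\mathsf A_0=0$ and $\mathsf A_{i+1}=p_i$. □

### 4.2 Scale and Rescaling

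A *scale* is a finite set of rationals in $[0,1]$ that contains $0$, $\frac12$, $1$ and the degrees in $\mathcal G$, and is closed under $v\mapsto1-v$. Let $N_0$ be the least scale. The *order type* of a tuple over a scale $F$ records all comparisons among its entries, their complements to 1, and the elements of $F$.

A *rescaling* is a continuous non-decreasing map $\alpha:[0,1]\to[0,1]$ that fixes $N_0$ pointwise and commutes with $v\mapsto1-v$. By piecewise linear interpolation, two tuples with the same order type over $F$ are related by a bijective rescaling that fixes $F$.

Under Zadeh semantics, a rescaling commutes with all truth functions, including inf and sup. So applying it to all primitive degrees of a model of $\mathcal G$ gives another model of $\mathcal G$, in which every concept degree has been rescaled.

**Lemma 2** *Assume Zadeh semantics. Let the scale $N$ contain the degrees of $\Sigma$, and let $n<n'$ be consecutive in $N$. Then $\Sigma\cup\{\langle a{:}Q\le n\rangle\}$ is satisfiable iff $\Sigma\cup\{\langle a{:}Q<n'\rangle\}$ is. Hence $\mathrm{Sat}^{<}(\mathcal S)$ and $\mathrm{Sat}^{\le}(\mathcal S)$ are polynomially equivalent.* ⊣

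*Proof:* One direction is immediate. For the other, suppose that $a{:}Q$ has degree $v\in(n,n')$ in a model of $\Sigma$. Since $\frac12\in N$, this interval is disjoint from its mirror image. So some rescaling fixes $N$ and sends $v$ to $n$. It preserves all assertions of $\Sigma$. □

### 4.3 Demand, State and Box

We return to an arbitrary min–max semantics. Let $Cl$ be the set of subconcepts of the concepts in the schema, including $\neg C\sqcup C'$ for each graded axiom. Let $d$ be the largest quantifier depth of a concept in $Cl$, and let $w$ be the largest size of its syntax tree.

A *task* is a pair $(C,\uparrow)$ or $(C,\downarrow)$ with $C\in Cl$. There are $k=2|Cl|$ tasks. A *demand* is a pair $\delta=(\tau,J)$, where $J\subseteq[0,1]$ is upward closed if $\tau=(C,\uparrow)$ and downward closed if $\tau=(C,\downarrow)$. It *holds* at an element if the degree of $C$ there lies in $J$. Its *depth* is the quantifier depth of $C$. It is *trivial* if $J=[0,1]$. Concept assertions and graded axioms are read as demands in the obvious way.

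A smaller set $J$ gives a *stronger* demand. The demands for one task are linearly ordered by strength.

Some demands have *components*.

- A demand on $C\sqcap C'$ or $C\sqcup C'$ has two components, on $C$ and on $C'$, with the same direction and the same set. It is *conjunctive* for $\sqcap$ with $\uparrow$ and for $\sqcup$ with $\downarrow$. Otherwise it is *disjunctive*.
- A demand on $MC$ with set $J$ is conjunctive and has one component, on $C$, with set $f_M^{-1}(J)$. The direction is kept if $f_M$ is non-decreasing and reversed otherwise.

A conjunctive demand holds iff all its components hold. A disjunctive demand holds iff one of its components holds.

The tasks $(\forall R.C,\uparrow)$ and $(\exists R.C,\downarrow)$, and their demands, are *$R$-universal*. The *transfer* $\delta/r$ of such a demand along a role degree $r$ is, respectively,

$$\big((C,\uparrow),\{v:(r\Rightarrow v)\in J\}\big)\qquad\text{or}\qquad\big((C,\downarrow),\{v:r\otimes v\in J\}\big).$$

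Taking components never increases depth, and transfer decreases it. Stronger demands have components and transfers that are at least as strong.

**Example 3** Let $f_{\mathsf{Very}}(v)=v^2$, and use the Łukasiewicz implication. Along $r=0.74$, the demand $\forall\mathsf{About}.\mathsf{Very}\,\mathsf{Fast}\ge0.9$ transfers to $\mathsf{Very}\,\mathsf{Fast}\ge0.64$. Its component is $\mathsf{Fast}\ge0.8$. □

Let $x$ choose one demand $(\tau,x(\tau))$ for each task. We say that $x$ *covers* $(\tau,J)$ if $x(\tau)\subseteq J$. We call $x$ a *state* if

1. it covers the demands of $\mathcal G$;
2. it covers all components of each conjunctive demand that it covers, and some component of each disjunctive demand that it covers;
3. all its demands hold together at some element of some model of $\mathcal G$.

For states $x$ and $y$, write $E_{R,r}(x,y)$ if $y$ covers $(\tau,x(\tau))/r$ for every $R$-universal task $\tau$.

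A *box* is a finite set $L$ of demands that contains the trivial demands and those of $\mathcal G$, and is closed under components. Let $X_L$ be the set of states whose $k$ demands all lie in $L$. Let $L/(R,r)$ be the set of transfers along $r$ of the $R$-universal demands in $L$.

The *rounding* $\lfloor x\rfloor_L$ of a state $x$ chooses, for each task, the strongest demand in $L$ that $x$ covers.

**Lemma 3** *Let $x,y$ be states and $L,L'$ be boxes.*

1. *Every demand covered by $\lfloor x\rfloor_L$ is covered by $x$. The converse holds for demands in $L$.*
2. *$\lfloor x\rfloor_L\in X_L$.*
3. *If $E_{R,r}(x,y)$, then $E_{R,r}(\lfloor x\rfloor_L,y)$. If moreover $L/(R,r)\subseteq L'$, then $E_{R,r}(\lfloor x\rfloor_L,\lfloor y\rfloor_{L'})$.* ⊣

*Proof:* Item (1) is immediate, and it gives the first and third conditions for a state. For the second condition it suffices to consider a demand $(\tau,\lfloor x\rfloor_L(\tau))$. This demand lies in $L$ and is covered by $x$. The required components are thus covered by $x$ and lie in $L$, so (1) applies. This proves (2).

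For (3), each $R$-universal demand of $\lfloor x\rfloor_L$ is covered by $x$, so its transfer is covered by $y$. If the transfer lies in $L'$, it is also covered by $\lfloor y\rfloor_{L'}$. □

### 4.4 The Template of a Scale

Fix $\lhd\in\{<,\le\}$. Let $N$ be a scale, and let $n\in N$ be a permitted query degree for $\mathrm{Sat}^{\lhd}(\mathcal S)$. The *query demand* is $((Q,\downarrow),\{v:v\lhd n\})$.

Let $\Lambda$ be the least box that

- contains the query demand;
- contains $((C,\uparrow),[m,1])$ and $((C,\downarrow),[0,m])$ for all $C\in Cl$ and $m\in N$;
- is closed under transfer along every $r\in N$.

The template $\mathbf B_{N,n}$ has universe $X_\Lambda$. Its binary relations are the $E_{R,r}$ with $R\in\mathcal R$ and $r\in N$. For each permitted concept assertion with degree in $N$, it has the unary relation of the states that cover the assertion's demand.

Let $U\subseteq X_\Lambda$ be the set of states that cover the query demand. This set is not added as a relation, because the query concerns only one individual.

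Let $\Sigma$ have its degrees in $N$. An *assignment* for $\Sigma$ is a map $h$ from the individuals, including $a$, to $X_\Lambda$ such that

- $h(c)$ covers the demands asserted of $c$;
- $E_{R,r}(h(c),h(c'))$ holds for each $\langle(c,c'){:}R\ge r\rangle\in\Sigma$.

If a lower role bound exceeds an upper bound for the same role and pair, then $\Sigma$ is unsatisfiable. We test this first and exclude it from now on.

**Lemma 4** *$\Sigma\cup\{\langle a{:}Q\lhd n\rangle\}$ is satisfiable iff $\Sigma$ has an assignment $h$ with $h(a)\in U$.* ⊣

*Proof:* ($\Rightarrow$) Take a model. If $C$ has degree $v$ at $c$, put $x_c(C,\uparrow)=[v,1]$ and $x_c(C,\downarrow)=[0,v]$. Then $x_c$ is a state, and it covers exactly the demands that hold at $c$. For each assertion $\langle(c,c'){:}R\ge r\rangle$, the monotonicity of $\otimes$ and $\Rightarrow$ in the role degree gives $E_{R,r}(x_c,x_{c'})$. By Lemma 3, $h(c)=\lfloor x_c\rfloor_\Lambda$ is as required.

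($\Leftarrow$) For each $c$, choose a model of $\mathcal G$ with an element $u_c$ at which the demands of $h(c)$ hold. Form the disjoint union of these models. Add a new element $c$ with the same primitive concept degrees and outgoing role degrees as $u_c$. Between new elements, give each role its greatest asserted lower bound. Set all remaining role degrees to 0.

All role assertions hold. The old elements keep their concept degrees, since $0\otimes v=0$ and $(0\Rightarrow v)=1$.

We show by induction on concepts that every demand covered by $h(c)$ holds at $c$. For primitive concepts, $\top$ and $\bot$, this follows from the choice of $u_c$. For demands with components, it follows from the second condition on states.

The degree of $\forall R.C$ at $c$ is the minimum of its degree at $u_c$ and of the finitely many numbers $r\Rightarrow C^{\mathcal I}(c')$ given by role assertions. A covered downward demand holds at $u_c$, hence at $c$. For a covered upward demand $\delta$ with set $J$, each such $h(c')$ covers $\delta/r$. By induction, all numbers in the minimum lie in $J$, so $\delta$ holds at $c$. The case $\exists R.C$ is dual.

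Thus the assertions, the query demand and $\mathcal G$ all hold. □

**Lemma 5** *The box $\Lambda$, with its order, components and transfers, and the template $\mathbf B_{N,n}$ can be computed in time polynomial in the encoding of $N$.* ⊣

*Proof:* We first show that the set $V\subseteq[0,1]^{Cl}$ of degree vectors realised in models of $\mathcal G$ is semialgebraic. Under Zadeh semantics, $V$ is invariant under rescalings. It is therefore a finite union of order types over $N_0$.

Otherwise $\mathcal G=\emptyset$. Let $V_j$ be the projection of $V$ to the concepts of depth at most $j$. The set $V_0$ is defined by the equations for the propositional connectives.

Let $t$ be a vector on the concepts of depth at most $j+1$. Call $(r,t')\in[0,1]\times V_j$ *$R$-compatible* with $t$ if

$$r\otimes t'(C)\le t(\exists R.C)\quad\text{and}\quad(r\Rightarrow t'(C'))\ge t(\forall R.C')$$

for all $\exists R.C$ and $\forall R.C'$ on which $t$ is defined. Then $t\in V_{j+1}$ iff the following hold:

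- $t$ satisfies the propositional equations;
- each $t(\exists R.C)$ is the supremum of $r\otimes t'(C)$ over the $R$-compatible pairs;
- each $t(\forall R.C)$ is the infimum of $r\Rightarrow t'(C)$ over the $R$-compatible pairs.

These conditions are necessary, because the actual successors of an element give compatible pairs. They are sufficient, because we can give a new root one successor for each compatible pair, in disjoint models. They are also first-order, so $V$ is semialgebraic by induction.

Every demand in $\Lambda$ arises from one of $O(|N|)$ generators in at most $w$ steps, at most $d$ of which are transfers. Hence $|\Lambda|=O(|N|^{d+1})$ and $|X_\Lambda|\le|\Lambda|^k$. The set of each demand is defined by one of finitely many formulae, with at most $d+1$ parameters from $N$.

Inclusion between these sets, and the property of being a state, are therefore expressed by finitely many fixed formulae in boundedly many parameters. By quantifier elimination over the reals (Tarski, 1951), these are Boolean combinations of fixed polynomial inequalities. They can be evaluated at rationals in polynomial time. □

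In particular, $\mathrm{Sat}^{\lhd}(\mathcal S)$ is in NP.

## 5. Decision Algorithms for Fuzzy Retrieval

We call the schema *tame* for $\lhd$ if the following holds for every scale $N$, permitted query degree $n\in N$ and state $b\in U$. There are an endomorphism $e$ and a Siggers polymorphism $s$ of $\mathbf B_{N,n}$ such that $b^*=e(b)$ satisfies

$$b^*\in U\qquad\text{and}\qquad s(b^*,b^*,b^*,b^*)=b^*.\tag{2}$$

No relation is assumed between the operations for different scales. We first treat schemas that are not tame, then give an algorithm for the tame ones, and finally decide tameness under Zadeh semantics.

### 5.1 The Hard Case

**Proposition 3** *If $\mathcal S$ is not tame for $\lhd$, then $\mathrm{Sat}^{\lhd}(\mathcal S)$ is NP-hard, even with all degrees in one fixed scale.* ⊣

*Proof:* Let $N$, $n$ and $b$ violate tameness, and write $\mathbf B=\mathbf B_{N,n}$. Preorder $U$ by putting $x\sqsubseteq y$ if some endomorphism sends $x$ to $y$. Choose a maximal $b^*\sqsupseteq b$. No Siggers polymorphism fixes $b^*$. So, by Proposition 1, the CSP of $\mathbf B$ with the additional relation $\{b^*\}$ is NP-hard.

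Take an instance of this CSP. Add a copy of $\mathbf B$, with one variable per element and one atom per tuple of each relation of $\mathbf B$. Merge the copy of $b^*$ and all variables constrained by $\{b^*\}$ into one variable $a$, and drop the $\{b^*\}$ atoms. The remaining atoms form a data set $\Sigma$ with degrees in $N$.

A solution of the instance, together with the identity on the copy, is an assignment with $h(a)=b^*\in U$. Conversely, let $h$ be an assignment with $h(a)\in U$. Its restriction to the copy shows that $b^*\sqsubseteq h(a)$. By maximality, some endomorphism sends $h(a)$ back to $b^*$. Composing it with $h$ solves the instance. Lemma 4 completes the reduction. □

### 5.2 A Decision Procedure for the Entailment Problem

The size of $\mathbf B_{N,n}$ grows with the input, so Proposition 1 does not give a polynomial algorithm. We will replace the search for an assignment by networks whose width depends only on the schema.

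Define constants

$$K_{d+1}=0,\qquad K_j=w\,\big(|\mathcal G|+4k+kK_{j+1}\big)\quad(0\le j\le d).$$

A box is *small* if, for each $j\le d+1$, it contains at most $K_j$ demands of depth at least $j$. There are polynomially many small boxes $L\subseteq\Lambda$, and each has $|X_L|\le K_0^{\,k}$.

Consider an input $(\Sigma,a,n)$, and let $N$ be the least scale containing its degrees. Keep only the strongest assertion for each individual and task, and only the greatest lower bound for each role and pair.

A state $b\in U$ is *admissible* if it covers the demands asserted of $a$, and $E_{R,r}(b,b)$ holds for each $\langle(a,a){:}R\ge r\rangle\in\Sigma$.

For $c\ne a$, let $P_c(b)\subseteq\Lambda$ consist of

- the demands asserted of $c$;
- the demands $(\tau,b(\tau))/r$, where $\langle(a,c){:}R\ge r\rangle\in\Sigma$ and $\tau$ is $R$-universal.

Each of these two groups has at most $k$ members. Let $Y_c(b)$ be the set of states $x\in X_\Lambda$ that cover all demands in $P_c(b)$ and satisfy $E_{R,r}(x,b)$ for each $\langle(c,a){:}R\ge r\rangle\in\Sigma$. These are the states allowed at $c$ by its concept assertions and by its links with $a$. Lemma 3 gives

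$$x\in Y_c(b)\ \text{ and }\ P_c(b)\subseteq L\subseteq\Lambda\quad\Longrightarrow\quad\lfloor x\rfloor_L\in Y_c(b).\tag{3}$$

Let $P=(P_c)_{c\ne a}$ be any family with $P_c(b)\subseteq P_c\subseteq\Lambda$ and $|P_c|\le3k$. The network $\Pi(b,P)$ is defined as follows.

- Its variables are the pairs $(c,L)$, where $c\ne a$ and $L$ is a small box with $P_c\subseteq L\subseteq\Lambda$. We call them the *copies* of $c$.
- The domain of $(c,L)$ is $X_L\cap Y_c(b)$.
- For each $\langle(c,c'){:}R\ge r\rangle\in\Sigma$ with $c,c'\ne a$, it has the constraint $E_{R,r}$ from $(c,L)$ to $(c',L')$ whenever $L/(R,r)\subseteq L'$.

This network has width at most $K_0^{\,k}$. By Lemma 5 it can be built in polynomial time.

**Lemma 6** *Let $b$ be admissible. Then $\Pi(b,P)$ is solvable iff $\Sigma$ has an assignment $h$ with $h(a)=b$.* ⊣

*Proof:* ($\Leftarrow$) By (3) and Lemma 3, $(c,L)\mapsto\lfloor h(c)\rfloor_L$ is a solution.

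($\Rightarrow$) Let $g$ be a solution. For each individual we find one copy that meets the demands sent by *all* copies of *all* its predecessors.

Fix $c'\ne a$ and an $R$-universal task $\tau$. Consider the demands

$$\big(\tau,\ g(c,L)(\tau)\big)/r,\tag{4}$$

where $\langle(c,c'){:}R\ge r\rangle\in\Sigma$, $c\ne a$, and $(c,L)$ is any copy of $c$. They all belong to one task, so they are linearly ordered. If there are any, choose a strongest one, arising from $(c_\tau,L_\tau)$ and $r_\tau$.

Let $L(c')$ be the least box containing $P_{c'}$ and all the chosen sets $L_\tau/(R,r_\tau)$. It is contained in $\Lambda$. We claim that it is small.

A demand of depth at least $j$ in $L(c')$ comes from a generator of depth at least $j$. Each generator contributes at most $w$ demands. The trivial demands, $\mathcal G$ and $P_{c'}$ supply at most $|\mathcal G|+4k$ generators. Since transfer decreases depth, each of the at most $k$ chosen sets supplies at most $K_{j+1}$ generators of depth at least $j$. The total number of demands of depth at least $j$ is thus at most $K_j$.

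So $(c',L(c'))$ is a variable, and the network has the constraint $E_{R,r_\tau}$ from each $(c_\tau,L_\tau)$ to it. The state

$$h(c')=g(c',L(c'))$$

therefore covers each chosen strongest demand, and hence every demand of the form (4).

Define $h(c')$ in this way for every $c'\ne a$, and put $h(a)=b$. Consider $\langle(c,c'){:}R\ge r\rangle\in\Sigma$ with $c,c'\ne a$. Since $(c,L(c))$ is one of the copies of $c$ considered in (4), we have $E_{R,r}(h(c),h(c'))$. All other conditions on an assignment hold because $h(c)\in Y_c(b)$ and $b$ is admissible. □

The algorithm is given in Table 1.

---

**Algorithm** $Sat(\Sigma,a,n)$

1. Reject if two role bounds contradict each other. Otherwise compute $N$, $\Lambda$ and $\mathbf B_{N,n}$.
2. For every admissible $b$, build the network $\Pi(b,P(b))$, where $P(b)=(P_c(b))_{c\ne a}$.
3. Accept iff one of these networks passes the test of Lemma 1 with $K=K_0^{\,k}$.

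---

Table 1: Algorithm $Sat(\Sigma,a,n)$

**Proposition 4** *If $\mathcal S$ is tame for $\lhd$, then the algorithm decides $\mathrm{Sat}^{\lhd}(\mathcal S)$ in polynomial time.* ⊣

*Proof:* The time bound follows from Lemmas 1 and 5. By Lemmas 4, 6 and 1(1), every satisfiable input is accepted.

Conversely, suppose that $\Pi=\Pi(b,P(b))$ passes the test. Choose $e$, $s$ and $b^*$ as in (2). The state $b^*$ is admissible, because $e$ is an endomorphism and $b^*\in U$. Put

$$P_c=P_c(b)\cup P_c(b^*),\qquad\Pi^*=\Pi(b^*,P).$$

The asserted demands are common to both sets, so $|P_c|\le3k$.

*The network $\Pi$ maps to $\Pi^*$.* Every variable of $\Pi^*$ is a variable of $\Pi$. On these variables, the two networks impose the same relations $E_{R,r}$, restricted to their respective domains. For $v=(c,L)$, put

$$e_v(x)=\lfloor e(x)\rfloor_L.$$

The set $Y_c(b)$ is defined by relations of $\mathbf B_{N,n}$ with the parameter $b$, so $e$ sends it into $Y_c(b^*)$. By (3), $e_v$ maps the domain of $v$ in $\Pi$ into its domain in $\Pi^*$. By Lemma 3(3), these maps preserve the constraints.

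*The network $\Pi^*$ is a Siggers network.* For $v=(c,L)$, put

$$s_v(x_1,x_2,x_3,x_4)=\lfloor s(x_1,x_2,x_3,x_4)\rfloor_L.$$

Since $s$ is a polymorphism that fixes $b^*$, it preserves $Y_c(b^*)$. By (3), $s_v$ is an operation on the domain of $v$, and it inherits the Siggers identity from $s$. By Lemma 3(3), these operations preserve the constraints.

By Lemma 1(2), $\Pi^*$ is solvable. Lemma 6 gives an assignment with $h(a)=b^*\in U$, and Lemma 4 gives a model. □

The algorithm never computes $e$, $s$ or $b^*$. Their existence is enough. We can now state the main result.

**Proposition 5 (Dichotomy)** *Fix a min–max semantics and a schema $\mathcal S$, whose terminology is acyclic and which has graded axioms only if the semantics is Zadeh's. Then one of the following holds.*

1. *$\mathrm{Ent}(\mathcal S)$ is in P, for arbitrary rational degrees.*
2. *$\mathrm{Ent}(\mathcal S)$ is coNP-complete, and is coNP-hard already on one fixed finite scale.*

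*In the first case, $glb(\Sigma,a{:}Q)$ can be computed within $2^{-t}$ in time polynomial in the input and $t$. Under Zadeh semantics it can be computed exactly in polynomial time.* ⊣

*Proof:* Apply Proposition 3 or Proposition 4 with $\lhd$ equal to $<$. Membership in coNP follows from Lemmas 4 and 5.

Bisection with entailment tests gives the approximation. Under Zadeh semantics, let $N$ be the least scale containing the degrees of $\Sigma$. By Lemma 2, if a degree strictly between two consecutive points of $N$ is entailed, then so is the upper point. Hence $glb(\Sigma,a{:}Q)\in N$, and testing the points of $N$ finds it. □

### 5.3 A Decision Procedure for the Classification Problem

Tameness refers to infinitely many scales. Under Zadeh semantics we can reduce it to a finite condition. We use the following theorem of Pestov (1998): *every continuous action of $\mathrm{Aut}(\mathbb Q,<)$ on a nonempty compact Hausdorff space has a fixed point.* Here the group has the topology of pointwise convergence, with $\mathbb Q$ discrete. The theorem extends to finite powers of the group, by applying it to one factor after another.

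**Proposition 6** *There is an algorithm that, given a schema $\mathcal S$ under Zadeh semantics, correctly reports either that $\mathrm{Ent}(\mathcal S)$ is in P or that it is coNP-complete.* ⊣

*Proof:* By Lemma 2 and Propositions 3 and 4, it suffices to decide tameness for $\le$.

*States as vectors.* For $\le$, all demands in $\Lambda$ have closed sets $[m,1]$ or $[0,m]$ with $m\in N$. Identify such a set with $m$. Let $X\subseteq[0,1]^k$ be the set of all states whose sets have this form, with real endpoints, and put $X_{\mathbb Q}=X\cap\mathbb Q^k$. The universe of $\mathbf B_{N,n}$ is $X\cap N^k$. The unary relations are weak bounds on coordinates, and $E_{R,r}(x,y)$ is the conjunction of the inequalities

$$x(\forall R.C,\uparrow)\le\max\{1-r,\ y(C,\uparrow)\},\qquad x(\exists R.C,\downarrow)\ge\min\{r,\ y(C,\downarrow)\}.$$

We read these relations on all of $X$, for all rational degrees. They are closed.

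Rescalings map states to states. It follows that $X$ is compact. Indeed, a convergent sequence in $X$ has a subsequence of constant order type over $N_0$, and the limit is the image of any member of that subsequence under a rescaling.

*Uniform operations.* Let $n<1$ be rational, and let $b\in X_{\mathbb Q}$ satisfy $b(Q,\downarrow)\le n$. Let $F$ be the least scale containing $n$ and the entries of $b$. Let $G$ be the group of bijective rescalings that permute the rationals in $[0,1]$ and fix $F$ pointwise. It is a finite power of $\mathrm{Aut}(\mathbb Q,<)$, with one factor for each gap of $F$ above $\frac12$.

Let $Z$ be the set of maps $s:X_{\mathbb Q}^4\to X$ that satisfy the Siggers identity, preserve all the above relations, and have

$$s(b,b,b,b)(Q,\downarrow)\le n.$$

Call $s\in Z$ *uniform for $(n,b)$* if it commutes with every $\alpha\in G$.

If $s$ is uniform, the entries of $s(x_1,\dots,x_4)$ lie in the scale generated by $F$ and the entries of the $x_i$. This is because any other point is moved by some element of $G$ that fixes this scale. So $s$ restricts to a polymorphism of $\mathbf B_{N,n}$ for every scale $N\supseteq F$.

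We claim that the schema is tame iff every such pair $(n,b)$ has a uniform operation.

($\Rightarrow$) The set $Z$ is defined by closed conditions in the compact product space $X^{X_{\mathbb Q}^4}$. Each condition mentions finitely many rationals. Any finitely many conditions thus concern a single scale $N\supseteq F$. They are met by $s(e(x_1),\dots,e(x_4))$, with $e$ and $s$ from (2), extended arbitrarily outside $N$. Hence $Z$ is nonempty and compact.

The group $G$ acts on $Z$ by

$$(\alpha s)(x_1,\dots,x_4)=\alpha\big(s(\alpha^{-1}x_1,\dots,\alpha^{-1}x_4)\big),$$

since $\alpha$ fixes $b$ and $n$ and sends the relation of degree $m$ to that of degree $\alpha(m)$. This action is continuous. The rational arguments $\alpha^{-1}x_i$ are locally constant in $\alpha$. Moreover, $(\alpha,v)\mapsto\alpha(v)$ is continuous on $G\times[0,1]$, because $\alpha(v)$ lies between the images of rationals enclosing $v$. Pestov's theorem gives a fixed point, which is a uniform operation.

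($\Leftarrow$) Fix $N$, $n$ and $b_0\in U$. Inductively, let $s_i$ be uniform for $(n,b_i)$, and put

$$e_i(x)=s_i(x,x,x,x),\qquad b_{i+1}=e_i(b_i).$$

All these operations restrict to $\mathbf B_{N,n}$, and all $b_i$ lie in the finite set $U$. So $b_i=b_j$ for some $i<j$. Then

$$e=e_{i-1}\circ\dots\circ e_0,\qquad s=e_{j-1}\circ\dots\circ e_{i+1}\circ s_i$$

satisfy (2) with $b^*=b_i$. Empty compositions are read as the identity. This proves the claim.

*The finite check.* Membership in $X_{\mathbb Q}$ is decidable. For $\mathcal G=\emptyset$, Straccia's (2001) calculus decides the third condition on states. In general, we use the decidability of finitely many threshold constraints at one element, under inclusions that may contain rational constants (Gebhart, Schröder, & Wild, 2025). A graded axiom is the inclusion of a constant in $\neg C\sqcup C'$.

The existence of a uniform operation depends only on the order type of $(n,b)$ over $N_0$, and there are finitely many such types. A uniform operation is specified by a finite table. For one quadruple of states of each order type over $F$, the table gives a state with entries in the scale generated by $F$ and that quadruple. Every such table extends uniquely to an operation that commutes with $G$.

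Finally, each defining condition of $Z$ involves at most eight states and one degree. For an operation that commutes with $G$, its truth depends only on their joint order type over $F$. We can therefore enumerate all tables and check each of them. □

## 6. Conclusions and Future Work

We have classified the data complexity of retrieval in fuzzy $\mathcal{ALC}$ with acyclic terminologies, under every min–max semantics. One additional truth degree can turn a tractable problem into a hard one. Unless P = NP, however, unlimited precision causes no intractability beyond what some finite scale already shows. Under Zadeh semantics the classification is effective.

The closest earlier work is that of Bienvenu et al. (2014) and Lutz and Wolter (2017) on crisp DLs. The translation into templates in Section 4.4 and the use of a marked element in Section 5.1 adapt their method. Our states are related to the pre-completions used by Straccia (2001). For fuzzy DLs, Borgwardt, Mailis, Peñaloza, and Turhan (2016) reduce query answering over finitely many degrees to the crisp case, and Pasi and Peñaloza (2023) obtain low data complexity for fuzzy DL-Lite. We know of no previous classification of the individual queries of an expressive fuzzy DL with unrestricted degrees.

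Several ingredients come from constraint satisfaction. The free-algebra construction behind Lemma 1 is familiar from promise problems (Barto, Bulín, Krokhin, & Opršal, 2021). Klin, Kopczyński, Ochremiak, and Toruńczyk (2015) studied infinite templates with finite relations, and used topological dynamics to reduce infinite searches to finite ones. Proposition 6 follows their idea. The selection of strongest demands in Lemma 6 is a Helly-type argument, and Helly properties also govern signed propositional satisfiability (Chepoi, Creignou, Hermann, & Salzer, 2010).

The new step is the reduction to networks of bounded width in Section 5.2. It avoids the need for a CSP algorithm that is polynomial in the domain, a question discussed by Bodirsky and Weiß (2026). The recent fixed-parameter algorithm for that setting (arXiv:2612.43838) would not suffice here, since $\mathbf B_{N,n}$ is polynomially large.

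Straccia asked how modifiers, as in Yen (1991) and Tresp and Molitor (1998), and other readings of the connectives affect complexity. Proposition 5 shows that the dichotomy survives all semialgebraic changes to negation and modifiers, and all the changes to the quantifiers allowed in Section 3.1.

Three points are not settled here. First, we do not cover cyclic terminologies or general specialisations $C\prec C'$. Our bound on the boxes uses the fact that transfer decreases depth, and such axioms can increase it again. Second, we do not cover conjunctions other than min, for which a demand need not split into finitely many alternatives. Third, we do not know whether tameness is decidable in the presence of modifiers, even for $f_{\mathsf{Very}}(v)=v^2$.

## References

Barto, L., Bulín, J., Krokhin, A., & Opršal, J. (2021). Algebraic approach to promise constraint satisfaction. *Journal of the ACM, 68*(4).

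Barto, L., Opršal, J., & Pinsker, M. (2018). The wonderland of reflections. *Israel Journal of Mathematics, 223*.

Bienvenu, M., ten Cate, B., Lutz, C., & Wolter, F. (2014). Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems, 39*(4).

Bodirsky, M., & Weiß, A. (2026). The complexity of finding coset-generating polymorphisms and the promise metaproblem. arXiv:2602.00778.

Borgwardt, S., Mailis, T., Peñaloza, R., & Turhan, A.-Y. (2016). Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. *Journal on Data Semantics, 5*.

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS*.

Bulatov, A., Jeavons, P., & Krokhin, A. (2005). Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing, 34*.

Chepoi, V., Creignou, N., Hermann, M., & Salzer, G. (2010). The Helly property and satisfiability of Boolean formulas defined on set families. *European Journal of Combinatorics, 31*.

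Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing, 28*.

Gebhart, S., Schröder, L., & Wild, P. (2025). Non-expansive fuzzy ALC. arXiv:2505.09416.

Kearnes, K., Marković, P., & McKenzie, R. (2014). Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis, 72*.

Klin, B., Kopczyński, E., Ochremiak, J., & Toruńczyk, S. (2015). Locally finite constraint satisfaction problems. In *Proceedings of LICS*.

Lutz, C., & Wolter, F. (2017). The data complexity of description logic ontologies. *Logical Methods in Computer Science, 13*(4).

Pasi, G., & Peñaloza, R. (2023). Answering fuzzy queries over fuzzy DL-Lite ontologies. *Theory and Practice of Logic Programming, 23*.

Pestov, V. (1998). On free actions, minimal flows, and a problem by Ellis. *Transactions of the American Mathematical Society, 350*.

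Siggers, M. (2010). A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis, 64*.

Straccia, U. (1998). A fuzzy description logic. In *Proceedings of AAAI*.

Straccia, U. (2001). Reasoning within fuzzy description logics. *Journal of Artificial Intelligence Research, 14*, 137–166.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

*Taylor CSPs are FPT when parameterized by domain size*. Preprint, arXiv:2612.43838.

Tresp, C., & Molitor, R. (1998). A description logic for vague knowledge. In *Proceedings of ECAI*.

Yen, J. (1991). Generalizing term subsumption languages to fuzzy logic. In *Proceedings of IJCAI*.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *Journal of the ACM, 67*(5).
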